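# Canonical restarts: Near-optimal decision trees on numerical features in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

A good decision tree is both accurate and cheap to evaluate. Greedy algorithms approximate the minimum expected cost of classifying $n$ objects within a logarithmic factor, which is optimal for arbitrary tests. On numerical data, however, this guarantee can be met by a tree that ignores the labels, while exact dynamic programming takes about $n^{2d+1}$ steps for $d$ features. We show that near-optimality and almost linear running time are compatible. For every fixed $d$, we give a deterministic $(1+o(1))$-approximation algorithm that runs in time $n^{1+o(1)}$. Object probabilities, class labels and the costs of individual thresholds are arbitrary, and the optimal tree may have any size and depth. The same guarantee holds for expected cost plus any multiple of the entropy, Gini index or misclassification error of the leaves. Exact optimization is W[1]-hard in $d$. For unit costs, we also obtain a polynomial-time approximation scheme for up to $\log n/(\log\log n)^2$ features, and an $O(\log d)$-approximation for any number of features if one of them has no ties. The latter ratio is optimal up to a factor of $O(\log\log d)$ unless FPT = W[1].

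## 1 Introduction

A decision tree is most useful when it predicts well after few questions. Zhang and Gionis (2022) showed that one greedy rule can pursue both aims. They regularize the impurity criteria of CART and C4.5, and prove a logarithmic approximation for the expected cost of a tree whose leaves are homogeneous or have small probability. They call this problem *non-overfitting group identification* (NGI).

Their starting point was that an algorithm with a logarithmic guarantee may choose tests unrelated to the class. On numerical data, this objection applies to the guarantee itself. Suppose that tests have unit cost and some feature has no ties. Median splits on that feature isolate all $n$ objects at depth $\lceil\log n\rceil$, so they give a logarithmic approximation without reading a label. A ratio of $o(\log n)$, in contrast, forces the tree to generalize whenever the labels come from a fixed tree (Appendix B).

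For arbitrary tests, the logarithmic ratio cannot be improved unless P = NP (Chakaravarthy et al. 2007). But the tests of CART on numerical data are thresholds on $d$ features, and $d$ is often tiny compared with $n$. An optimal tree can then be found in time $O(dn^{2d+1})$. We ask whether its quality can be had at nearly the speed of greedy induction. Asymptotically it can, and the guarantee covers the accuracy of the tree together with its cost.

Our contributions are as follows.

- For every fixed $d$, we give a $(1+o(1))$-approximation in time $n^{1+o(1)}$, with arbitrary probabilities and test costs. It applies to NGI and to expected cost plus any concave impurity.
- For unit costs, we obtain ratio $1+\varepsilon$ in time $2^{\tilde O(d/\varepsilon)}n^{1+\gamma}$ for any fixed $\gamma>0$. If a feature has no ties, we also obtain ratio $O(\log d)$ in time polynomial in both $n$ and $d$.
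- Unless FPT = W[1], the first result cannot be made exact, and $O(\log d)$ cannot be improved to $o(\log d/\log\log d)$.

The main idea is to let the tree spend a few extra tests on simplifying its own state. Any box can be cut cheaply into boxes from a small canonical family, and this never increases impurity. We call such a step a *restart*. Subproblems are stored only at restarts, and the thresholds between restarts are found by bisection. Non-uniform costs are the main difficulty, because a restart uses tests as expensive as those that formed the box. We handle them with local restarts, whose cost is amortized against the decrease in the number of objects.

Section 2 reviews earlier work and Section 3 defines the problem. Section 4 presents the algorithms, Section 5 analyzes them, and Section 6 concludes. The lower bounds are proved in Appendix A.

## 2 Related work

**Identification.** Logarithmic approximations for arbitrary tests are due to Cicalese et al. (2014), Gupta et al. (2017) and Navidi et al. (2020). Szyfelbein (2026) gives a recent simplification. Zhang and Gionis (2022) add early stopping and an impurity term. Their theorem bounds the cost, and the effect on accuracy is studied experimentally.

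**Few features.** The closest work is that of Kobourov et al. (2022). They minimize tree size in time $O(dn^{2d+1})$ by a dynamic program over boxes, which applies equally to our objective, and they prove size minimization W[1]-hard in $d$. Building on Ordyniak and Szeider (2021), they use binary search over thresholds to reach almost linear time when both $d$ and the tree size are bounded. We use that binary search, but place no bound on the tree.

Optimal dyadic trees can be found in near-linear time for fixed $d$ (Blanchard et al. 2007), but they are optimal only among dyadic trees. In geometric searching with unit costs, balanced partitions match entropy bounds up to constants that depend on the dimension (Afshani et al. 2017). For one-dimensional search with non-uniform costs, Laber et al. (2002) give constant-factor approximations in linear time. We know of no earlier $(1+\varepsilon)$-approximation for expected cost whose exponent is independent of $d$, even for unit costs.

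**Techniques.** Our canonical boxes are those of high-degree range trees (Bentley and Maurer 1980), and we search them with the alphabetic codes of Gilbert and Moore (1959). Approximating a monotone value function at geometric levels is familiar from histogram construction (Guha et al. 2006). We divide accumulated cost geometrically, as Navidi et al. do, and use shifting (Hochbaum and Maass 1985).

## 3 Problem definition

An instance has a set $X$ of $n\ge2$ labeled objects in $\mathbb R^d$, possibly with equal coordinates, and a probability distribution $p$ on $X$. Each available test has the form "$x_j\le t$" and its own cost, which is at least 1. Among equivalent tests we keep the cheapest, and we merge values that no test separates. We may thus assume that feature $j$ takes the values $1,\dots,m_j$, where $m_j\le n$, and that every $t<m_j$ is a test.

A *box* is a product of $d$ integer intervals, called its *sides*. We also use a box $B$ to denote the objects in it, and write $|B|$ for their number. The full box is $X$. A test *splits* $B$ if both outcomes occur in $B$. Logarithms are binary, and $h=\lceil\log n\rceil$.

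A *leaf loss* is a function $\ell:2^X\to[0,\infty]$ with $\ell(\emptyset)=0$ and

$$\ell(S\cup S')\ge\ell(S)+\ell(S')\qquad\text{for disjoint }S,S'.\tag{1}$$

In particular, $\ell$ is monotone. We assume that $\ell(S)$ can be evaluated in time $O(|S|)$.

Let $c(T,x)$ be the total cost of the tests that a tree $T$ performs on $x$. Define

$$\ell(T,B)=\sum_{\text{leaves }S\text{ of }T}\ell(B\cap S),\qquad \operatorname{val}(T,B)=\sum_{x\in B}p(x)\,c(T,x)+\ell(T,B).$$

**Problem 1 (Minimum cost plus loss).** Find a tree $T$ that minimizes $\operatorname{val}(T,X)$. The minimum is denoted by OPT.

NGI with threshold $\theta$ is the case in which $\ell(S)=0$ if $S$ is homogeneous or $p(S)\le\theta$, and $\ell(S)=\infty$ otherwise.

We assume that the fully grown tree has finite loss, since otherwise OPT is infinite. Let $\Gamma\ge n$ bound both this loss and the total cost of all tests, so that $\mathrm{OPT}\le2\Gamma$. Running times count arithmetic operations and omit a factor of $O(\log^2\Gamma)$, which is polylogarithmic for polynomially bounded costs and losses.

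## 4 Algorithm

Every procedure receives a nonempty box and returns a tree, together with its value on that box. A *route* is a fixed tree $D$ that distributes the objects of a box among disjoint sub-boxes. We write $D\to F$ for the tree obtained by attaching $F(P)$ to each nonempty sub-box $P$.

**Canonical boxes.** Fix a nonempty box $Q$, a cost cap $\tau$ and an integer $b\ge2$. The tests of cost at most $\tau$ divide each side of $Q$ into intervals, called *atoms*. A sub-box of $Q$ is *aligned* if its sides are unions of atoms.

For each feature $j$, we build a tree of intervals rooted at side $j$ of $Q$. The *weight* of an interval is the number of objects of $Q$ whose $j$th coordinate lies in it. A node is a leaf if it is an atom or has weight zero. Any other node, of weight $\omega$, has the following children:

- the atoms that contain its objects of ranks $\lceil i\omega/b\rceil$, for $i=1,\dots,b$;
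- the maximal intervals that remain.

A *canonical interval* is the root or a union of consecutive children of a node. The root has *level* 1, and unions of children of a node at depth $y-1$ have level $y$. The family $\mathcal F(Q,\tau,b)$ consists of the nonempty products of canonical intervals.

For an aligned box $B$, the route $\mathrm{Locate}_{\mathcal F}(B)$ is defined as follows. For each side of $B$, take the maximal tree nodes contained in it and merge siblings. This gives disjoint canonical intervals, called *pieces*. The route finds the object's piece in each feature in turn, using the search tree specified in Lemma 5.

**Searching for a threshold.** Let $\eta\in(0,1]$ be a precision and $G$ a guess of the final value. Put

$$\delta=\eta/h,\qquad v_0=\eta G/n,\qquad V=\{v_0(1+\delta)^i:i\ge0\}\cap[0,12G].$$

The procedure $\mathrm{Search}(B,\mathcal T,F)$ groups the tests of $\mathcal T$ that split $B$ by feature and cost. Consider a group $t_1<\dots<t_m$, and let $B_i^-$ and $B_i^+$ be the left and right parts of $B$ under $t_i$. For each $v\in V$, it does the following.

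1. Call an index $i$ *good* if $F(B_i^-)$ has value at most $v$, and *bad* otherwise. Declare $0$ good and $m+1$ bad.
2. Find by bisection a good $i$ such that $i+1$ is bad. This does not require $F$ to be monotone.
3. If $i\ge1$, record the tree with root $t_i$ and subtrees $F(B_i^-)$ and $F(B_i^+)$.

It repeats these steps with left and right exchanged, and returns the best tree recorded over all groups. If there is none, the value is $\infty$.

Both algorithms below are run for every power of two $G\in[1,8h\Gamma]$. The output is the best of the resulting trees and the single leaf.

**Unit costs.** Here it suffices to restart after every $L$ tests.

> **Algorithm 1** (parameters $b,L,\eta$)
>
> Let $\mathcal F=\mathcal F(X,1,b)$. For each $P\in\mathcal F$, in increasing order of $|P|$, compute and store $H(P)=A_L(P)$, where
>
> - $A_0(B)$ is $\mathrm{Locate}_{\mathcal F}(B)\to H$;
> - $A_i(B)$, for $i\ge1$, is the better of a leaf and $\mathrm{Search}(B,\text{all tests},A_{i-1})$.
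>
> Return $H(X)$.

A search strictly reduces the number of objects, so every entry of $H$ is available when needed.

**Arbitrary costs.** Put

$$k=\lfloor\sqrt{\log h}\rfloor,\qquad K=2^k,\qquad L=\lceil h^{3/4}\rceil,\qquad\eta=1/k.$$

We assume that $n$ is large enough that $k\ge\max\{d,4\}$ and $K^2\log h\le h^{1/4}$. Round all costs up to powers of $1+1/k$. Algorithm 2 is run for every shift $\sigma\in\{0,\dots,k-1\}$ and every power of two $N\in[h^{1/2},h^{3/4}]$, with $b=\lceil2^{h/(NK)}\rceil$.

The *budgets* are $C=2^\sigma,2^\sigma K,2^\sigma K^2,\dots$, up to the first that is at least $2\Gamma$. Each budget has a global family

$$\mathcal G_C=\mathcal F\big(X,\;C/K,\;\lceil n^{1/k}\rceil\big).$$

Relative to $C$, a test is

- *tiny* if its cost is at most $C/(Kh)$;
- *cheap* if its cost is in $(C/(Kh),\,C/N]$;
- *expensive* if its cost is in $(C/N,\,C]$.

> **Algorithm 2**
>
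> For each budget $C$, in decreasing order, compute and store $\mathrm{Epoch}_C(Q)$ for all $Q\in\mathcal G_C$. Return $\mathrm{Epoch}_{2^\sigma}(X)$.
>
> $\mathrm{Epoch}_C(Q)$ is $D\to\mathrm{Round}_{C,3N}$, where $D$ determines the outcomes of all tiny tests by one binary search per feature.
>
> $\mathrm{Round}_{C,r}(Q)$ is the best of:
>
> 1. a leaf;
> 2. $\mathrm{Locate}_{\mathcal G_{CK}}(Q)\to\mathrm{Epoch}_{CK}$, unless $C$ is the last budget;
> 3. $\mathrm{Search}(Q,\text{expensive},\mathrm{Round}_{C,r-1})$, if $r\ge1$;
> 4. $\mathrm{Search}(Q,\text{cheap},A_{L-1})$, if $r\ge1$.
>
> For option 4, first build the local family $\mathcal F=\mathcal F(Q,C/N,b)$ and store $\mathrm{Round}_{C,r-1}(P)$ for all $P\in\mathcal F$. Then $A_i(B)$ is the better of $\mathrm{Locate}_{\mathcal F}(B)\to\mathrm{Round}_{C,r-1}$ and, if $i\ge1$, $\mathrm{Search}(B,\text{cheap},A_{i-1})$.

Every box considered under budget $C$ is cut from $X$ along tests of cost at most $C$, so it is aligned for $\mathcal G_{CK}$. Every box passed to $A_i$ is cut from $Q$ along cheap tests, so it is aligned for the local family. All routes are therefore defined.

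## 5 Approximation guarantee

The main theorem concerns arbitrary costs.

**Theorem 1.** *Let $k=\Theta(\sqrt{\log\log n})$ be as above. For $n$ sufficiently large in terms of $d$, Algorithm 2 runs in time $n^{1+O(d/k)}$ and returns a tree of value at most*

$$\Big(1+O\Big(\frac{d\log k}{k}\Big)\Big)\,\mathrm{OPT}.$$

*Consequently, for all $\varepsilon,\gamma>0$, Problem 1 has a deterministic $(1+\varepsilon)$-approximation with running time $f(d,\varepsilon,\gamma)\,n^{1+\gamma}$, for a computable function $f$.*

**Corollary 2.** *For fixed $d$, each of the following has a $(1+o(1))$-approximation in time $n^{1+o(1)}$:*

*(a) NGI, for any $\theta$;*

*(b) minimizing expected cost plus $\lambda\sum_{\text{leaves }S}p(S)\phi(S)$, where $\lambda\ge0$ and $\phi$ is a nonnegative concave function of the class distribution, such as entropy, Gini index or misclassification rate.*

*Proof.* We check (1). In (a), every subset of an admissible leaf is admissible. In (b), the class distribution of $S\cup S'$ is the weighted average of those of $S$ and $S'$, so (1) is concavity. ∎

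For unit costs, the dependence on $d$ is much milder.

**Theorem 3.** *Suppose that all tests have unit cost.*

*(a) For fixed $\gamma\in(0,1]$ and any $\varepsilon\in(0,1]$, Problem 1 has a $(1+\varepsilon)$-approximation with running time $2^{O((d/\varepsilon)\log^2(2d/\varepsilon))}\,n^{1+\gamma}$. For fixed $\varepsilon$, this is polynomial when $d=O(\log n/(\log\log n)^2)$.*

*(b) If some feature takes $n$ distinct values, Problem 1 has an $O(\log 2d)$-approximation with running time polynomial in $n$ and $d$.*

The following limits are proved in Appendix A.

**Theorem 4.** *Assume FPT ≠ W[1], and consider NGI with two classes and $\theta=0$.*

*(a) There is no exact algorithm with running time $f(d)\,n^{O(1)}$, and no $(1+\varepsilon)$-approximation with running time $f(d)\,(n/\varepsilon)^{O(1)}$, for any computable $f$.*

*(b) There is no polynomial-time $o(\log d/\log\log d)$-approximation, even with unit costs, uniform probabilities and no ties in any feature.*

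### 5.1 Proof of Theorem 1

We first bound the size of a canonical family and the cost of a restart. We then reduce the analysis to counting costs along a single path of an optimal tree, and carry out that count.

**Lemma 5.** *Let $\mathcal F=\mathcal F(Q,\tau,b)$.*

*(a) Each object lies in at most $\big(9b^2(1+\log_b|Q|)\big)^d$ members of $\mathcal F$.*

*(b) For aligned $B$, the route $\mathrm{Locate}_{\mathcal F}(B)$ sends every object of $B$ to a member $P\subseteq B$. It can be implemented so that reaching $P$ takes at most*

$$d\Big(4+2\log\Big(1+\log_b\frac{|Q|}{|P|}\Big)\Big)$$

*tests, each of cost at most $\tau$.*

*Proof.* A node of weight $\omega$ has at most $2b+1\le3b$ children, and each child is an atom or has weight at most $\omega/b$. Hence an internal node at depth $y-1$ has weight between $1$ and $|Q|/b^{y-1}$. There are thus at most $1+\log_b|Q|$ levels. A coordinate lies in at most $9b^2$ canonical intervals per level, which proves (a).

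Let $I$ be a side of $B$. Leaves of positive weight are atoms, so the pieces of $I$ cover the coordinates of all objects of $B$. The parent of a maximal node contained in $I$ meets both $I$ and its complement. There are at most two such parents at each depth, and hence at most two pieces per level.

Gilbert and Moore (1959) show that ordered items with positive weights $a_i$ of sum at most 1 have an alphabetic binary tree with depths at most $\lceil\log(1/a_i)\rceil+1$. Give a piece of level $y$ the weight $1/(4y^2)$. The weights sum to at most $\pi^2/12<1$, and this piece gets depth at most $4+2\log y$. Each comparison can be made at a boundary between atoms, at cost at most $\tau$. Finally, if a side of $P$ has level $y$, then $|P|\le|Q|/b^{y-1}$. This proves (b). ∎

Both algorithms are terminating recursions in which every call takes the best of several options, each a leaf, a route or a search. We regard reading a stored result as making the corresponding call.

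Fix a tree $T$. For a nonempty box $B$, let $z(B)$ be the deepest node of $T$ reached by all objects of $B$. Either $z(B)$ is a leaf or its test splits $B$. As $B$ shrinks, $z(B)$ can only descend.

A *guide* for $T$ selects one option at each call. It may select a leaf only if $z(B)$ is a leaf. It may select $\mathrm{Search}(B,\mathcal T,F)$ only if $z(B)$ has a test $t^*\in\mathcal T$.

A *run* of an object $x$ starts at the initial call and follows the guide.

- At a leaf, it stops.
- At a route $D\to F$, it pays $c(D,x)$ and moves to $F(P)$, where $x\in P$.
- At a search, it pays the cost of $t^*$. It moves to $F(B')$, where $B'\ni x$ is *any* part $B_i^\pm$, for the group of $t^*$, that lies within one of the two parts cut by $t^*$.

The freedom in the last case accounts for the search finding a different threshold. Every search moves $z$ strictly down the path of $x$ in $T$, so the searches of a run pay at most $c(T,x)$ in total. A guide need only be defined at calls that occur in runs.

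**Lemma 6.** *Suppose that every run of each object $x$ pays at most $w(x)$. Let $W=\sum_xp(x)w(x)+\ell(T,X)$. If $W\le G\le2W$, the initial call returns a tree of value at most $(1+8\eta)W$.*

*Proof.* Let $\pi$ be a call, with box $B$, that occurs in a run. The boxes of a run are nested, so $\pi$ occurs in a run of every $x\in B$. Let $w_\pi(x)$ be the most that a run of $x$ pays from $\pi$ onward, and put

$$U(\pi)=\sum_{x\in B}\big(p(x)w_\pi(x)+v_0\big)+\ell(T,B).$$

This potential does not increase along a run, so $U(\pi)\le W+\eta G\le2G$. Let $\alpha(y)=(1+\delta)^{\log y}$, which lies in $[1,e^\eta]$ for $1\le y\le n$. We prove by induction over the recursion that $\pi$ returns a value of at most $\alpha(|B|)\,U(\pi)$. It suffices to bound the option selected by the guide.

For a leaf, $B$ lies in one leaf of $T$, so $\ell(B)=\ell(T,B)$.

For a route $D\to F$, we have $w_\pi(x)=c(D,x)+w_{F(P)}(x)$ for $x\in P$. Also $\sum_P\ell(T,P)\le\ell(T,B)$ by (1). Adding the cost of the route to the inductive bounds proves the claim.

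For a search, let $t^*=t_a$ in its group, and let $c$ be its cost. Put

$$U^\pm=\sum_{x\in B_a^\pm}\big(p(x)(w_\pi(x)-c)+v_0\big)+\ell(T,B_a^\pm).$$

Then $c\,p(B)+U^-+U^+\le U(\pi)$. For $i\le a$, the call $F(B_i^-)$ is a legal continuation for each of its objects, so its potential is at most $U^-$. Likewise, for $i\ge a$, the potential of $F(B_i^+)$ is at most $U^+$.

By symmetry, assume $|B_a^-|\le|B|/2$. The number $u=\alpha(|B|/2)\,U^-$ lies in $[v_0,6G]$. Hence some $v\in V$ satisfies

$$u\le v\le(1+\delta)u=\alpha(|B|)\,U^-.$$

By induction, every $i\le a$ is good for this $v$. Bisection therefore returns a good index $i$ with $a\le i\le m$. The recorded tree has value at most

$$c\,p(B)+v+\alpha(|B|)\,U^+\le\alpha(|B|)\,U(\pi).$$

This completes the induction. At the initial call, the bound is at most $e^\eta(1+2\eta)W\le(1+8\eta)W$. ∎

Rounding is charged only to the child with fewer objects, which is why the depth of $T$ plays no role.

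We now turn to Algorithm 2. Let $T$ be optimal for the rounded costs. We may assume that $T$ is not a single leaf and repeats no test on a path.

For an internal node $z$, let $s(z)$ be the cost of the tests from the root down to and including $z$. For an object $x$, let $m_C(x)$ count the nodes $z$ on its path that satisfy $C/K<s(z)\le C$ and whose test is expensive for $C$. These tests cost at most $C$ in total, so $m_C(x)<N$.

**Lemma 7.** *There is a guide for $T$ under which every run of $x$ pays at most*

$$w(x)=c(T,x)+O(d\log k)\sum_{C:\;C/K<c(T,x)}\frac CK+O(dk)\sum_C m_C(x)\,\frac CN.\tag{2}$$

*Proof.* Under budget $C$, call a box $B$ *active* if $z(B)$ is internal and $s(z(B))\le C$. Sub-boxes of an inactive box are inactive. After the route in $\mathrm{Epoch}_C$, no tiny test splits the current box. So if $B$ is active, the test of $z(B)$ is cheap or expensive.

*The guide.* At $\mathrm{Round}_{C,r}(Q)$, select option 1 if $z(Q)$ is a leaf. Select option 2 if $z(Q)$ is internal and $Q$ is inactive. If $Q$ is active, select option 3 or 4 according to the test of $z(Q)$. At $A_i(B)$, select the search if $i\ge1$, the box is active, and the test of $z(B)$ is cheap. Otherwise select the route.

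Since $s(z)\le2\Gamma$, option 2 is never selected at the last budget. Every internal node $z(B)$ met under budget $C$ has $s(z(B))>C/K$. At the first budget this holds because $C/K<1$, and afterwards by the rule for option 2. In particular, a run of $x$ visits only budgets with $C/K<c(T,x)$.

*The number of rounds.* Fix a run and a budget $C$, and write $m=m_C(x)$. The searches under this budget correspond to distinct nodes of one path, all with $s(z)\le C$. Thus at most $m$ of them are expensive, and at most $Kh$ are cheap.

A round that takes option 4 ends with a local route from some box $B$, for one of three reasons.

1. It has made $L$ cheap searches. This happens at most $Kh/L$ times.
2. The box $B$ is active and the test of $z(B)$ is expensive. Different rounds end at different nodes, because each makes a search. So this happens at most $m$ times.
3. The box $B$ is inactive. This happens at most once.

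Whenever a round starts at an active box, it has thus been preceded by at most $2m+Kh/L$ rounds under this budget. This is less than $3N$, since $m<N$ and $Kh/L\le Kh^{1/4}\le N$. Hence $r\ge1$, and the selected option exists.

*Local routes.* There are at most $m+Kh/L+1$ local routes. For one that starts in a round with box $Q$ and ends at $P$, put $y=\log_b(|Q|/|P|)$. The next round starts at $P$, and boxes only shrink. These quantities therefore telescope:

$$\sum y\le\log_bn\le NK.$$

Moreover,

$$\log(1+y)\le\log K^2+\log(1+y/K^2)\le2k+2y/K^2.$$

By Lemma 5(b), the local routes together pay at most

$$\frac{dC}{N}\Big((4+4k)\Big(m+\frac{Kh}{L}+1\Big)+\frac{4N}{K}\Big)=O(dk)\,m\,\frac CN+O(d)\,\frac CK.$$

Here we used $kKh^{1/4}/N\le1/K$, which follows from $N\ge h^{1/2}$ and $K^2\log h\le h^{1/4}$.

*Other routes.* The route into $\mathcal G_C$ pays $O(d\log k)\,C/K$, by Lemma 5(b). Determining the tiny tests pays at most $dh\cdot C/(Kh)=dC/K$. Summing over the visited budgets and adding $c(T,x)$ for the searches gives (2). ∎

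**Lemma 8.** *Algorithm 2 runs in time $n^{1+O(d/k)}$.*

*Proof.* A search has $O(dk\log(Kh))$ groups, and $|V|=O((h/\eta)\log(n/\eta))$. The tests of a given feature and cost that split $B$ form a range in a presorted list. So for some $q=(2dh/\eta)^{O(1)}=h^{O(1)}$, a search makes at most $q/2$ calls, and the other work of a call, apart from building a family and its table, is at most $q|B|/2$. By induction, $A_i(B)$ takes time at most $q^{i+1}|B|$, because its routes only read stored results.

Let $M=(9b^2(h+1))^d$. By Lemma 5(a), the local family of $Q$ satisfies $\sum_P|P|\le M|Q|$. It can be built, with its object lists, by enumerating the members that contain each object. The time per object $\mu_r$ of $\mathrm{Round}_{C,r}$ thus satisfies $\mu_0\le q$ and

$$\mu_r\le(M+q)\,\mu_{r-1}+Mq+q^{L+1}.$$

It follows that

$$\log\mu_{3N}=O\big(N\log(Mq)+L\log q\big)=O\big(dh/K+dh^{3/4}\log h\big)=O(dh/K).$$

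For a global family, Lemma 5(a) gives

$$\sum_{Q\in\mathcal G_C}|Q|\le n\big(36(k+1)n^{2/k}\big)^d=n^{1+O(d/k)}.$$

The product of this bound and $\mu_{3N}$ is $n^{1+O(d/k)}$. The choices of $\sigma$ and $N$ add a polylogarithmic factor. The budgets and the guesses $G$ give the omitted factor $O(\log^2\Gamma)$. ∎

*Proof of Theorem 1.* We average (2) over uniformly random $\sigma$ and $N$.

A power of two equals $C/K$ for at most one of the $k$ shifts. The powers of two below $c(T,x)$ sum to at most $2c(T,x)$. So the first sum in (2) has mean at most $2c(T,x)/k$.

For the second sum, fix $\sigma$. A node $z$ with test cost $c$ satisfies $C/K<s(z)\le C$ for one budget $C$, and it contributes $C/N$ only if $C/N<c$. Its contributions over all powers of two $N$ total at most $2c$. There are $\Omega(\log h)=\Omega(k^2)$ choices of $N$, so the second sum has mean $O(c(T,x)/k^2)$.

The mean of $w(x)$ is therefore $(1+O(d\log k/k))\,c(T,x)$. Hence some pair $(\sigma,N)$ gives

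$$W\le\big(1+O(d\log k/k)\big)\operatorname{val}(T,X).$$

For large $n$ we have $1\le W\le4h\Gamma$, so some guess satisfies $W\le G\le2W$. Lemma 6 loses a factor of $1+8/k$, and rounding the costs loses $1+1/k$. With Lemma 8, this proves the first statement.

Once $n$ exceeds a computable function of $d,\varepsilon,\gamma$, the ratio is at most $1+\varepsilon$ and the exponent is at most $1+\gamma$. Smaller instances are solved exactly by the dynamic program over boxes. ∎

### 5.2 Proof of Theorem 3

Let $T$ be optimal, and assume again that it is not a single leaf. In Algorithm 1, at $A_i(B)$ with $i\ge1$, let the guide select the leaf if $z(B)$ is a leaf, and the search otherwise. Each route in a run is preceded by its own $L$ searches. If a route uses at most $R$ tests, a run of $x$ therefore pays at most $(1+R/L)\,c(T,x)$. In both cases below $R/L\le h$, so a suitable guess $G$ exists. Lemma 6 then bounds the approximation ratio by

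$$(1+8\eta)(1+R/L).\tag{3}$$

As in Lemma 8, $A_L(B)$ takes time $q^{L+1}|B|$, where $q=(2dh/\eta)^{O(1)}$.

(a) Put $g=\lceil4d/\gamma\rceil$ and $b=\lceil n^{1/g}\rceil$. By Lemma 5, we may take $R=d(4+2\log(1+g))$, and

$$\sum_{P\in\mathcal F}|P|\le(36(g+1))^d\,n^{1+\gamma/2}.$$

With $L=\lceil2R/\varepsilon\rceil$ and $\eta=\varepsilon/24$, the ratio (3) is at most $1+\varepsilon$. The inequality $h^a\le(4a/\gamma)^ae^{\gamma h/4}$, valid for all $a>0$, gives $q^{L+1}\le2^{O(L\log L)}n^{\gamma/2}$. Since $L=O(d\log(2d)/\varepsilon)$, the time bound follows.

(b) If $d\le\sqrt h$, apply (a) with $\varepsilon=1$. Otherwise, redefine $A_0(B)$ as the route that isolates every object by median splits on the feature without ties, followed by leaves. Return $A_L(X)$, with $\eta=1$ and $L=\max\{1,\lfloor h/\log q\rfloor\}$. No table is needed, and the time $q^{L+1}n$ is polynomial.

The guide remains valid, since $z(B)$ is a leaf when $|B|=1$. Now $R=h$ and $R/L\le2\log q$. The ratio (3) is thus $O(\log d+\log h)=O(\log d)$. ∎

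## 6 Conclusion

For a fixed number of numerical features, the trade-off between expected cost and accuracy can be optimized within a factor of $1+o(1)$ in almost linear time, for arbitrary test costs. The result is asymptotic. The lower-order terms decay very slowly, and we make no claim of practical speed. Restarts may also increase the number of leaves, so the guarantees do not extend to tree size. It remains open to match the bound of Theorem 3(a) for arbitrary costs, and to close the $\log\log d$ gap between Theorems 3(b) and 4(b).

## Appendix A: Proof of Theorem 4

**Part (a).** We reduce from finding a clique of size $\kappa$ in a graph on $\{1,\dots,\nu\}$. A vertex is encoded by two opposing coordinates, as in hardness proofs for empty boxes (Giannopoulos et al. 2012).

There are $d=2\kappa$ features, arranged in $\kappa$ pairs. Each feature has the thresholds $t=1,\dots,\nu$, and threshold $t$ costs $\nu+1-t$. The origin is the only negative object. The positive objects are as follows, with unspecified coordinates equal to zero.

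1. For each feature, an object with value $\nu+1$ in that feature.
2. For each pair and each $u\in\{2,\dots,\nu\}$, an object with values $(u,\nu+2-u)$ in that pair.
3. For every two distinct pairs and all vertices $u,v$ that are equal or non-adjacent, an object with values $(u,\nu+1-u)$ in the first pair and $(v,\nu+1-v)$ in the second.

Put $Z=\kappa(\nu+1)$. The origin has probability $1-1/(2Z+2)$, and the rest is spread evenly.

The path of the origin must separate it from all positive objects. By type 1, it tests every feature. Let $t_i,t_i'$ be its smallest thresholds in pair $i$. The objects of type 2 are separated exactly when $t_i+t_i'\le\nu+1$ for all $i$. Hence the path costs at least $Z$, and equality requires $t_i+t_i'=\nu+1$ for all $i$. In that case, the objects of type 3 are separated exactly when $t_1,\dots,t_\kappa$ form a clique.

If there is a clique, performing these $2\kappa$ tests in sequence gives $\mathrm{OPT}\le Z$. Otherwise the origin pays at least $Z+1$, so $\mathrm{OPT}\ge Z+1/2$. An approximation with $\varepsilon=1/(3Z)$ distinguishes the two cases. ∎

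**Part (b).** We use the following theorem (Guruswami and Ren 2026; Lin and Zheng 2026). Unless FPT = W[1], Set Cover parameterized by the cover size $\kappa$ has no fixed-parameter algorithm with ratio $o(\log\nu/\log\log\nu)$, where $\nu$ is the input length.

Suppose that NGI has a polynomial-time algorithm with ratio $\rho(d)=o(\log d/\log\log d)$ on the stated instances. Take sets $S_1,\dots,S_d\subseteq\{1,\dots,m\}$ that contain a cover of size $\kappa$. Since $d\le\nu$, we have $\rho=\rho(d)=o(\log\nu/\log\log\nu)$. For large $\nu$,

$$4\rho\kappa\le y:=\lceil4\kappa\log\nu/\log\log\nu\rceil.$$

Put $J=2^{y+2}$ and $Z=2m(J+1)$. Either $J\le8\nu$, or $\nu$ is bounded by a function of $\kappa$. So the following instance can be built in fixed-parameter time.

For each *block* $u\in\{1,\dots,J\}$ and each element $e$, create two objects.

- The negative object has all coordinates equal to $2mu+e$.
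- The positive object has $j$th coordinate $2mu+m+e$, increased by $Z$ if $e\in S_j$.

No feature has ties. All thresholds have unit cost, and all objects are equally likely. Testing $x_j\le Z$ for the sets of a cover shows that $\mathrm{OPT}\le\kappa$.

In the tree returned by the algorithm, the negative objects have average depth at most $2\rho\kappa$. At least half of them thus have depth at most $4\rho\kappa$. These objects come from at least $J/2=2^{y+1}$ blocks and occupy at most $2^y$ leaves. So some leaf of depth at most $4\rho\kappa$ contains negative objects from two blocks $u<u'$.

Every side of this leaf contains the interval $[2mu+m+1,\,2mu+2m]$. The positive object for $(u,e)$ can therefore be excluded only by testing a feature $j$ with $e\in S_j$. Hence the features tested on the way to this leaf give a cover of size at most $4\rho\kappa$, contradicting the cited theorem. ∎

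## Appendix B: A sublogarithmic ratio implies generalization

The following standard argument supports the claim made in Section 1.

**Proposition 9.** *Let $X$ consist of $n$ independent samples from a distribution with two classes, with uniform $p$ and unit costs. With probability at least $1-1/n$, every tree with homogeneous leaves and expected cost $c$ on $X$ has population error at most*

$$\frac{2c}{\log n}+O\big(n^{-1/4}\sqrt{\log(nd)}\big).$$

*Proof.* Truncate the tree at depth $\lfloor\frac12\log n\rfloor$, and count every unfinished object as an error. This can only increase the population error. By Markov's inequality, the training error is at most $2c/\log n$. Truncated trees have at most $\sqrt n$ leaves, so they induce $(nd)^{O(\sqrt n)}$ error patterns on any $2n$ labeled points. The uniform convergence bound of Vapnik and Chervonenkis (1971) gives the claim. ∎

If the labels come from a fixed tree, then $\mathrm{OPT}=O(1)$ for NGI with $\theta=0$. The error of any $o(\log n)$-approximation then tends to zero.
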